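\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sI}{\mathcal{I}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sO}{\mathcal{O}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\tC}{\tilde{\mathcal{C}}}
\newcommand{\tD}{\tilde{\mathcal{D}}}
\newcommand{\tZ}{\tilde{\mathcal{Z}}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Exhausting the Reach-Avoid Set Using a Costate Backup Policy}
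\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Backup control barrier functions certify only the states that the chosen policy happens to rescue. This paper shows how to make that loss arbitrarily small for smooth control affine systems with a bounded state constraint set, a compact convex input set, and a strictly invariant backup set. The policy is parametrized by a costate whose rate is chosen by the safety filter. For a plant of order $n$, one finite simulation defines a smooth scalar control barrier function with $n$ auxiliary states. As a level parameter grows, the certified states exhaust the reach-avoid set, which consists of all states that some admissible input steers safely to the backup set. Given large enough gains and a suitable initial costate, the nominal input is left unchanged while the state stays in a prescribed compact subset that misses an exceptional set of dimension at most $n-1$. An example shows that no continuous filter can lower this dimension. Costate resets remove the exceptional set. It is empty for stabilizable linear systems with convex constraints that hold strictly at the origin, in which case the interior of the maximal control invariant set is exhausted.
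\end{abstract}

\section{Introduction}
A control barrier function (CBF) turns a constraint on the future of a system into an inequality on its present input \cite{ames}. Ideally, it is easy to compute and excludes no state that could be kept safe. For nonlinear systems with bounded inputs, existing designs trade one property for the other. Hamilton--Jacobi methods \cite{choi} give the largest safe sets, but solve a partial differential equation over the state space. Predictive CBFs \cite{wabersich} solve a trajectory optimization problem at each step. Backup CBFs \cite{gurriet,chen} need only a simulation and a quadratic program (QP), but are as conservative as the simulated policy.

Several works reduce this conservatism: \cite{ong} aggregates the safe sets of several policies; \cite{chun} synthesizes the backup pair by sum-of-squares programming; \cite{uzun} stores certified sets online; \cite{dallas} uses Pontryagin's principle to generate training data for a learned filter; \cite{gilbert} and \cite{anevlavis} append linear input generators to linear plants. The starting point of this paper is the work of Freire and Nicotra \cite{freire25}, who parametrize the policy by the equilibrium manifold and let the filter choose the rate of the parameter. Also closely related, \cite{vanwijk26} blends a parametrized expanding controller with the backup controller and adapts the parameters along a gradient. Both leave the family of policies to the designer. This raises the question of whether one family, of fixed dimension and written down from the problem data, can rescue every state that can be rescued at all.

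We show that Pontryagin extremals provide such a family: it suffices to replace the virtual reference of \cite{freire25} by a costate. Assume smooth data, a bounded state constraint set, a compact convex input set, and a strictly invariant backup set. The contributions are as follows.

(a) We construct a smooth scalar CBF with $n$ auxiliary states that is evaluated by one finite simulation. For a large enough level, it certifies any given compact subset of the reach-avoid set (Theorem~\ref{thm:cbf}). The number of auxiliary states and the size of the QP depend on neither the accuracy nor the horizon.

(b) With large enough gains and a suitable initial costate, the filter does not modify the nominal input while the state stays in a given compact subset that misses an exceptional set of dimension at most $n-1$ (Theorem~\ref{thm:inactive}). No continuous filter can lower this dimension in general (Proposition~\ref{prop:sharp}). Periodic resets from a finite list of costates remove the exceptional set (Theorem~\ref{thm:reset}).

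(c) For stabilizable linear systems with convex constraints that hold strictly at the origin, there is no exceptional set. The maximal control invariant set is then recovered up to a factor $1-\epsilon$ with a horizon of order $\ln(1/\epsilon)$ (Theorem~\ref{thm:linear}). Linear backup policies can need a number of auxiliary states of order $\epsilon^{-1/2}$ for the same accuracy, even when $n=2$ (Proposition~\ref{prop:lower}).

Several ingredients are known. Value functions are written as minima over initial costates in \cite{yegorov}, a differential equation tracks the optimal costate in \cite{ohtsuka}, and barrier costs and exponential weights are used in \cite{wills} and \cite{anderson}. The new point is that the cost of an \emph{arbitrary} extremal that reaches the backup set, completed by a transversality residual, defines a valid CBF in the state-costate space. Thus, safety does not depend on solving the optimal control problem. Closeness to the optimum only determines how often the filter intervenes.

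\section{Preliminaries}
We study the system
\begin{equation}\label{eq:sys}
 \dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
under finitely many constraints
\[
 \sX=\{x\mid c_i(x)>0\ \forall i\},\qquad \sU=\{u\mid d_j(u)\ge0\ \forall j\}.
\]
Let $\sU^\circ=\{u\mid d_j(u)>0\ \forall j\}$. Smooth means $C^\infty$.

\begin{assumption}\label{ass:state}
The functions $f$, $g$, $c_i$ are smooth and $\sX$ is bounded.
\end{assumption}
\begin{assumption}\label{ass:input}
The functions $d_j$ are smooth and concave, and $\sU$ is compact.
\end{assumption}
\begin{assumption}\label{ass:backup}
There are smooth $\pi:\R^n\to\R^m$ and $h:\R^n\to\R$ such that the backup set $\sB=\{x\mid h(x)\ge0\}$ is a nonempty compact subset of $\sX$, $\pi(\sB)\subset\sU^\circ$, and $\nabla h^\top f_\pi>0$ wherever $h=0$. Here, $f_\pi=f+g\pi$.
\end{assumption}

These assumptions hold throughout. The last one is met by a small Lyapunov ellipsoid around any strictly admissible equilibrium with a stabilizable linearization, although $\sB$ need not contain an equilibrium. By compactness, we can fix $\delta>0$ such that
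\begin{subequations}\label{eq:delta}
\begin{align}
 c_i(x)\ge\delta,\quad d_j(\pi(x))&\ge\delta &&\text{if } x\in\sB,\\
 \nabla h(x)^\top f_\pi(x)&\ge3\delta &&\text{if } 0\le h(x)\le3\delta.
\end{align}
\end{subequations}
Under $\pi$, both $\sB$ and its core $\sO=\{x\mid h(x)>\delta\}$ are forward invariant, and trajectories starting in $\sB$ satisfy $h\ge3\delta$ from time $1$ onward. We also fix a bound $M>0$ for $\|f(x)+g(x)u\|$ on $\sX\times\sU$.

\subsection{Control Barrier Functions}
As in \cite{freire24,freire25}, we append integrators to the plant:
\begin{equation}\label{eq:aug}
 \dot x=f(x)+g(x)u,\qquad \dot q=w.
\end{equation}
Here, $q,w\in\R^n$, and we write $z=(x,q)$.

\begin{definition}
A continuously differentiable function $\Delta$, defined on an open subset of $\R^{2n}$, is a \emph{CBF} for \eqref{eq:aug} with rate $\alpha>0$ if, wherever $\Delta(z)\ge0$, some $(u,w)\in\sU\times\R^n$ satisfies
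\begin{equation}\label{eq:cbf}
 \dot\Delta(z,u,w)+\alpha\Delta(z)\ge0,
\end{equation}
where $\dot\Delta=\nabla_x\Delta^\top(f+gu)+\nabla_q\Delta^\top w$.
\end{definition}

\subsection{The Reach-Avoid Set}
\begin{definition}
A \emph{process} is a solution $(x(\cdot),u(\cdot))$ of \eqref{eq:sys} with $u$ measurable, $u(t)\in\sU$, and $x(t)\in\sX$ at all times. The \emph{reach-avoid set} $\sR$ is the set of initial states of processes that reach $\sB$ in finite time.
\end{definition}

A process that reaches $\sB$ can be continued into $\sO$, so $\sR$ is open. No method that certifies a state by steering it to $\sB$ within $\sX$ can exceed $\sR$, whatever its policy or horizon. The next proposition shows that $\sR$ also contains the states rescued by a family of prestabilizing policies such as those of \cite{freire25}.

\begin{proposition}
Let $\pi_v(x)$ be continuously differentiable in $(x,v)$, and let $\bar x:\sV\to\sX$ be continuous on a connected set $\sV\subset\R^l$. Suppose that each $\bar x(v)$ is an equilibrium of $f+g\pi_v$ with Hurwitz Jacobian and $\pi_v(\bar x(v))\in\sU^\circ$, and that one of them lies in $\sB$. Then, every process that converges to some $\bar x(v)$ starts in $\sR$.
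\end{proposition}
\begin{proof}
Since $\sR$ is open, it suffices to show $\bar x(v)\in\sR$ for all $v$. The set of such $v$ is nonempty and open in $\sV$. To see that it is closed, let $v_j\to v$ with $\bar x(v_j)\in\sR$. Take a quadratic Lyapunov function of the linearization at $\bar x(v)$ and center it at $\bar x(v_j)$. For large $j$, it decays under $\pi_{v_j}$ on a constraint admissible ellipsoid whose size does not depend on $j$. This ellipsoid eventually contains $\bar x(v)$, so $\bar x(v)\in\sR$.
\end{proof}

\section{The Costate Backup Policy}
Let $\psi(s)=se^{-1/s}$ for $s>0$ and $\psi(s)=0$ otherwise. This function is smooth, convex, and nondecreasing, with $s-1\le\psi(s)\le\max\{s,0\}$. Define
\begin{align*}
 a(x)&=\psi(-h(x))+\textstyle\sum_i\psi\big(\delta/c_i(x)-1\big),&&x\in\sX,\\
 b(u)&=\textstyle\sum_j\psi\big(\delta/d_j(u)-1\big),&&u\in\sU^\circ,
\end{align*}
and $b=\infty$ outside $\sU^\circ$. The running cost and Hamiltonian are
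\begin{align*}
 \ell(x,u)&=a(x)+b(u)+\tfrac12\|u-\pi(x)\|^2,\\
 H(x,q,u)&=\ell(x,u)+q^\top\big(f(x)+g(x)u\big).
\end{align*}
By \eqref{eq:delta}, $\ell$ vanishes exactly when $x\in\sB$ and $u=\pi(x)$. Its gradient vanishes there too, since $\ell\ge0$. The function $b$ is convex and tends to infinity at the boundary of $\sU^\circ$. Hence,
\[
 \sigma(y)=\arg\min_u\ b(u)+\tfrac12\|u-y\|^2
\]
is the smooth inverse of $u\mapsto u+\nabla b(u)$ and takes values in $\sU^\circ$. For box constraints, it is a fixed scalar saturation on each channel.

Fix any $\lambda>0$ and a smooth $\chi:\R^n\to[0,1]$ with $\chi=0$ where $h\le\delta/2$ and $\chi=1$ where $h\ge\delta$. The \emph{costate backup policy} is $(u,w)=(k(z),\omega(z))$, where
\begin{subequations}\label{eq:policy}
\begin{align}
 k(z)&=\sigma\big(\pi(x)-(1-\chi(x))\,g(x)^\top q\big),\\
 \omega(z)&=-\lambda q-(1-\chi(x))\,\nabla_xH(x,q,k(z)),
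\end{align}
\end{subequations}
and $\nabla_xH$ is taken with $u$ held fixed. Where $\chi=0$, this policy satisfies Pontryagin's equations
\begin{equation}\label{eq:pmp}
 \dot q=-\lambda q-\nabla_xH(x,q,u),\qquad \nabla_uH(x,q,u)=0
\end{equation}
for the \emph{cost} $\int e^{\lambda\tau}\ell\dd\tau$. In the core $\sO$, it reduces to $u=\pi(x)$ and $\dot q=-\lambda q$. Moreover,
\begin{equation}\label{eq:zero}
 k(x,0)=\pi(x),\qquad\omega(x,0)=0,\qquad\forall x\in\sB.
\end{equation}

We call the solution $\Phi(\tau,z)=(x(\tau),q(\tau))$ of \eqref{eq:aug} and \eqref{eq:policy} in $\sX\times\R^n$ the \emph{prediction} from $z$. Let $\tD$ be the open set of all $z$ whose prediction reaches $\sO\times\R^n$. Such predictions exist for all $\tau\ge0$. On $\tD$, define
\begin{equation}\label{eq:J}
 J(z)=\int_0^Te^{\lambda\tau}L(\Phi(\tau,z))\dd\tau+e^{\lambda T}\|q(T)\|^2,
\end{equation}
where $T$ is any time with $x(T)\in\sO$ and
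\[
 L(z)=\ell(x,k(z))+\lambda\chi(x)\|q\|^2.
\]
For $\tau\ge T$, we have $L=\lambda e^{-2\lambda(\tau-T)}\|q(T)\|^2$ along the prediction. Therefore, $J=\int_0^\infty e^{\lambda\tau}L\dd\tau$ does not depend on $T$. One $T$ serves a whole neighborhood of $z$, so $J$ is smooth. Differentiating $J(z)=\int_0^te^{\lambda\tau}L\dd\tau+e^{\lambda t}J(\Phi(t,z))$ at $t=0$ gives
\begin{equation}\label{eq:decay}
 \dot J\big(z,k(z),\omega(z)\big)=-\lambda J(z)-L(z).
\end{equation}
For a level $N>0$, the proposed CBF and its safe set are
\begin{equation}\label{eq:Delta}
 \Delta=N-J,\qquad\tC_N=\{z\in\tD\mid J(z)\le N\}.
\end{equation}

\subsection{Horizon and Compactness}
The first lemma shows that a bound on the cost enforces both the state constraints and the terminal condition.

\begin{lemma}\label{lem:cost}
There is $\ell_0>0$ with the following property. For each $N>0$, let
\begin{equation}\label{eq:TN}
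 T_N=2+\lambda^{-1}\ln(1+N/\ell_0).
\end{equation}
Then, there is a compact $\sX_N\subset\sX$ such that every process on $[0,T_N]$ with cost at most $N$ stays in $\sX_N$ and satisfies $h(x(T_N))\ge2\delta$.
\end{lemma}
\begin{proof}
Along processes, $|\dot c_i|$ is bounded by a constant $M_c>0$. Each $t\in[0,T_N]$ is an endpoint of a subinterval of length one. Since $a\ge\delta/c_i-2$,
\[
 N+2\ge\int_0^1\frac{\delta\dd s}{c_i(x(t))+M_cs}
 =\frac{\delta}{M_c}\ln\Big(1+\frac{M_c}{c_i(x(t))}\Big).
\]
This gives a positive lower bound on every $c_i$, which defines $\sX_N$.

We claim that, for some $\ell_0>0$, every process on $[0,1]$ with $\int_0^1\ell\dd\tau\le\ell_0$ has $h(x(1))\ge2\delta$. Otherwise, there are processes with $\int_0^1\ell\dd\tau\to0$ and $h(x(1))<2\delta$. By the Arzel\`a--Ascoli theorem, a subsequence of the trajectories converges uniformly to a curve $y$. Since $u-\pi(x)\to0$ in $L^2$, we have $\dot y=f_\pi(y)$. Since $\int_0^1\psi(-h(y))\dd\tau=0$, we have $y(0)\in\sB$. Thus $h(y(1))\ge3\delta$, a contradiction. The claim applies on $[T_N-1,T_N]$, where the integral of $\ell$ is at most $Ne^{-\lambda(T_N-1)}\le\ell_0$.
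\end{proof}

\begin{lemma}\label{lem:compact}
The set $\tC_N$ is compact, and \eqref{eq:J} holds on it with $T=T_N$.
\end{lemma}
\begin{proof}
The prediction from $z\in\tC_N$ defines a process with cost at most $N$. By Lemma~\ref{lem:cost}, it stays in $\sX_N$ on $[0,T_N]$ and $h(x(T_N))\ge2\delta$. Hence, \eqref{eq:J} holds with $T=T_N$, and $\|q(T_N)\|^2\le N$. Because $k$ takes values in $\sU$ and $\nabla_xH$ does not involve $b$, there is $C$ with $\|\omega(z)\|\le C(1+\|q\|)$ on $\sX_N\times\R^n$. Gr\"onwall's inequality in reverse time then confines all these predictions, on $[0,T_N]$, to one compact subset of $\sX\times\R^n$.

In particular, $\tC_N$ is bounded. The prediction from any of its limit points stays in the same compact set, exists on $[0,T_N]$, and satisfies $h(x(T_N))\ge2\delta$. The limit point thus lies in $\tD$, and $J\le N$ there by continuity.
\end{proof}

\subsection{Completeness of the Policy}
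Let $V(x)\in[0,\infty]$ be the infimum of the cost over all processes on $[0,\infty)$ that start at $x$. This function appears only in the analysis and is never computed. Since predictions define processes, \eqref{eq:J} gives
\begin{equation}\label{eq:growth}
 J(x,q)\ge V(x)+\|q(T)\|^2.
\end{equation}
Also, an optimal process with finite cost satisfies $u=\pi(x)$ from the first time it meets $\sB$, because this is the only continuation with zero cost. The next proposition states that nothing is lost by restricting attention to \eqref{eq:policy}.

\begin{proposition}\label{prop:complete}
The projection of $\tD$ on the state space is $\sR$. The function $V$ is finite exactly on $\sR$, where
\begin{equation}\label{eq:min}
 V(x)=\min\{J(x,q)\mid(x,q)\in\tD\}.
\end{equation}
\end{proposition}
\begin{proof}
The projection of $\tD$ lies in $\sR$ by definition, and $V(x)<\infty$ implies $x\in\sR$ by Lemma~\ref{lem:cost}. Let $x_0\in\sR$. In view of \eqref{eq:growth}, it remains to find $q_0$ with $(x_0,q_0)\in\tD$ and $J(x_0,q_0)=V(x_0)$.

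\emph{Finite cost.} Take a process from $x_0$ to $\sO$ and replace its input by $(1-\epsilon)u+\epsilon u_0$, with $u_0\in\sU^\circ$. For small $\epsilon>0$, this is still a process ending in $\sO$, and $d_j\ge\epsilon d_j(u_0)$ along it. Continuing with $\pi$ shows $V(x_0)<\infty$.

\emph{Existence.} Pick $N>V(x_0)$ and $T=T_N$, and minimize the cost on $[0,T]$ with a free endpoint. By Lemma~\ref{lem:cost}, a minimizing sequence can be taken in $\sX_N$. Along a subsequence, the states converge uniformly and the inputs converge weakly in $L^2$. The limit $(x,u)$ is a process because \eqref{eq:sys} is control affine and $\sU$ is closed and convex. It is a minimizer because the weighted integrals of $b$ and $\|\cdot\|^2$ are convex and lower semicontinuous on $L^2$, hence weakly lower semicontinuous. By Lemma~\ref{lem:cost}, $x(T)\in\sO$. Continuing with $\pi$ adds no cost, so this process attains $V(x_0)$.

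\emph{Costate.} Let $q$ solve the first equation of \eqref{eq:pmp}, which is linear in $q$, with $q(T)=0$. Let $(x',u')$ solve the linearization of \eqref{eq:sys} along the process. The derivative of $e^{\lambda\tau}q^\top x'$ is $e^{\lambda\tau}(q^\top gu'-\nabla_x\ell^\top x')$, so
\begin{equation}\label{eq:adjoint}
 \int_0^Te^{\lambda\tau}\big(\nabla_x\ell^\top x'-q^\top gu'\big)\dd\tau=q(0)^\top x'(0).
\end{equation}
Put $y=\pi(x)-g(x)^\top q$ and $\hat u=\sigma(y)$. For small $\epsilon>0$, the input $u+\epsilon(\hat u-u)$ generates a process from $x_0$. Bound its $b$-term by convexity, and differentiate the other terms at $\epsilon=0$ using \eqref{eq:adjoint}. Optimality yields
\[
 \int_0^Te^{\lambda\tau}\big[b(\hat u)-b(u)+(u-y)^\top(\hat u-u)\big]\dd\tau\ge0.
\]
Since $\nabla b(\hat u)=y-\hat u$, convexity bounds the bracket above by $-\|\hat u-u\|^2$. Thus, $u=\sigma(y)$ almost everywhere, and \eqref{eq:pmp} holds.

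\emph{Cutoff.} Let $t_1$ be the first time with $x(t_1)\in\sB$. Before $t_1$, we have $\chi=0$. On $[t_1,T]$, we have $x\in\sB$, $u=\pi(x)$, and $\nabla_x\ell=0$. There, $q$ solves a homogeneous linear equation with $q(T)=0$, so $q=0$. By \eqref{eq:zero}, $(x,q)$ is therefore the prediction from $(x_0,q(0))$, and $\chi\|q\|^2$ vanishes along it. We conclude that $J(x_0,q(0))=V(x_0)$.
\end{proof}

\section{Sensitivity Analysis of the Predicted Cost}
To determine when the filter intervenes, we need the derivatives of $J$ at the \emph{optimal pairs}, i.e., the points $z\in\tD$ with $J(z)=V(x)$. Define
\[
 \tZ=\{z\in\tD\mid q(\tau)=0\text{ whenever }x(\tau)\in\sO\}.
\]
By \eqref{eq:growth}, $\tZ$ contains every optimal pair. Near any point of $\tD$, fix $T$ with $x(T)\in\sO$ and let $G(z)=q(T)$. Locally, $\tZ=G^{-1}(0)$, and $G$ is a submersion because $\Phi(T,\cdot)$ is a local diffeomorphism. Hence, $\tZ$ is a smooth submanifold of dimension $n$.

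\begin{lemma}\label{lem:grad}
Every optimal pair has a neighborhood in $\tZ$ on which
\begin{equation}\label{eq:grad}
 \nabla_xJ(z)=q,\qquad\nabla_qJ(z)=0.
\end{equation}
\end{lemma}
\begin{proof}
The prediction from an optimal pair is an optimal process, so it follows $\pi$ from its first time $t_1$ in $\sB$. If $h(x(0))>0$, let $s=0$. Otherwise, pick $s>t_1$ such that $h<\delta/2$ on $[0,s]$. In both cases, $h>0$ on $[s,T]$. These strict inequalities persist for nearby initial points.

Consider a nearby $z\in\tZ$. On $[s,T]$, \eqref{eq:zero} gives $\|\dot q\|\le C\|q\|$ for some $C$, so $q(T)=0$ forces $q=0$. On $[0,s)$, we have $\chi=0$. Thus, the prediction satisfies \eqref{eq:pmp} and $\chi\|q\|^2=0$ on $[0,T]$.

Now vary $z$ in any direction of $\R^{2n}$, and let $(x',u')$ be the induced variation of the process. The terms $\chi\|q\|^2$ and $\|q(T)\|^2$ are at their minimum, so they have zero first variation. Since $\nabla_u\ell=-g^\top q$, the first variation of $J$ is the left side of \eqref{eq:adjoint}, which equals $q(0)^\top x'(0)$.
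\end{proof}

Let $\sS$ be the largest open subset of $\sR$ on which $V$ is smooth. We call $\sR\setminus\sS$ the \emph{exceptional set}. The next proposition shows that it is small, and that the minimum \eqref{eq:min} is nondegenerate elsewhere. Items 1, 3, and 4 have classical counterparts for other optimal control problems \cite{cannarsa,frankowska}.

\begin{proposition}\label{prop:regular}
The function $V$ is continuous on $\sR$, and:
\begin{enumerate}
\item If $x\in\sR$ and a $C^2$ function $\varphi$ satisfies $\varphi\le V$ near $x$ and $\varphi(x)=V(x)$, then $x\in\sS$.
\item If $x\in\sS$, then $\nabla V(x)$ is the only minimizer in \eqref{eq:min}, and $\nabla_{qq}^2J(x,\nabla V(x))\succ0$.
\item The set $\sR\setminus\sS$ has Hausdorff dimension at most $n-1$.
\item We have $\sB\subset\sS$ and $\nabla V=0$ on $\sB$. Every point of $\sS$ is joined to $\sB$ by a path in $\sS$.
\end{enumerate}
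\end{proposition}
\begin{proof}
By \eqref{eq:min}, $V$ is locally bounded on $\sR$. The optimal pairs above a small ball thus lie in one compact set $\tC_N$, on a neighborhood of which the Hessian of $J$ is bounded. Locally, $V$ is then a minimum of functions $J(\cdot,q)$ with uniformly bounded Hessians. It is therefore locally semiconcave, and in particular continuous.

Call $x\in\sR$ \emph{simple} if there is exactly one optimal pair $z$ above it and $\partial G/\partial q$ is invertible at $z$. In that case, $\tZ$ is the graph of a smooth map $\hat q$ near $z$. By compactness of $\tC_N$ and continuity of $V$, the optimal pairs above nearby states $y$ are close to $z$, so they lie on this graph. Hence, $V(y)=J(y,\hat q(y))$, and simple points belong to $\sS$.

To prove item 1, let $z=(x,q)$ be an optimal pair. It is a local minimizer of $J-\varphi$, so \eqref{eq:grad} gives $q=\nabla\varphi(x)$, and $z$ is unique. The Hessian $P$ of $J-\varphi$ at $z$ is positive semidefinite. Suppose $(\partial G/\partial q)\xi=0$, so that $\zeta=(0,\xi)$ is tangent to $\tZ$. Differentiating \eqref{eq:grad} along $\tZ$ gives $P\zeta=(\xi,0)$. Then $\zeta^\top P\zeta=0$, which implies $P\zeta=0$ and $\xi=0$. Thus, $x$ is simple.

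To prove item 2, apply this argument with $\varphi=V$. It shows that $x$ is simple with minimizer $\nabla V(x)$. By \eqref{eq:growth}, $\nabla_{qq}^2J\succeq2(\partial G/\partial q)^\top(\partial G/\partial q)\succ0$.

To prove item 3, suppose that $V$ is differentiable at $x$. For any minimizer $q$, the function $J(\cdot,q)-V$ has a minimum at $x$, so $q=\nabla V(x)$ by \eqref{eq:grad}. A point that is not simple is therefore a point of nondifferentiability of $V$ or a critical value of the projection $\tZ\to\R^n$. The nondifferentiability set of a locally semiconcave function is countably $(n-1)$-rectifiable \cite[Sec.~4.1]{cannarsa}. The critical values of a $C^j$ map between $n$-manifolds have zero Hausdorff measure in dimension $n-1+1/j$ \cite[Thm.~3.4.3]{federer}, and here $j$ is arbitrary.

To prove item 4, note that $V\ge0$ vanishes on $\sB$, and apply item 1 with $\varphi=0$. Next, take an optimal process from a point of $\sS$ and fix $t>0$. For $y$ near $x(t)$, let $X(y)$ be the initial state that the same input steers to $y$ at time $t$, and let $I(y)$ be the cost of that arc. Both maps are smooth, and $V(y)\ge e^{-\lambda t}\big(V(X(y))-I(y)\big)$, with equality at $y=x(t)$. By item 1, $x(t)\in\sS$. The optimal trajectory is the required path.
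\end{proof}

\section{Costate-Based CBF}
Let $\kappa(t,x)\in\sU$ be a nominal input that is measurable in $t$ and continuous in $x$. As the navigation field for the costate, we use
\[
 \rho(z)=-\gamma\nabla_qJ(z),\qquad\gamma>0.
\]
For any $\eta>0$, the safety filter has the form used in \cite{freire25}:
\begin{subequations}\label{eq:qp}
\begin{align}
 \min_{(u,w)\in\sU\times\R^n}\quad&\|u-\kappa\|^2+\eta\|w-\rho(z)\|^2,\\
 \text{s.t.}\quad&\dot\Delta(z,u,w)\ge-\alpha\Delta(z).
\end{align}
\end{subequations}
It has a single barrier constraint and is a QP when $\sU$ is a polytope. One can also avoid optimization by interpolating, in the spirit of \cite{vanwijk25}. Let $s_0$ and $s_1$ be the left side of \eqref{eq:cbf} at $(\kappa,\rho)$ and at $(k,\rho+\omega)$, respectively, and set
\begin{equation}\label{eq:closed}
\begin{gathered}
 u=(1-\theta)\kappa+\theta k(z),\qquad w=\rho(z)+\theta\omega(z),\\
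 \theta=\frac{\max\{-s_0,0\}}{\max\{-s_0,0\}+s_1}.
\end{gathered}
\end{equation}
Below, \emph{the filter} means either \eqref{eq:qp} or \eqref{eq:closed}. Closed-loop solutions are understood in the sense of Carath\'eodory.

\subsection{Feasibility and Size of the Safe Set}
The first main result states that \eqref{eq:Delta} is a valid CBF for every choice of gains, and that the states it certifies exhaust $\sR$.

\begin{theorem}\label{thm:cbf}
Let Assumptions~\ref{ass:state}--\ref{ass:backup} hold, and let $\lambda,N,\alpha,\gamma,\eta>0$. Then:
\begin{enumerate}
\item The function $\Delta=N-J$ is a smooth CBF for \eqref{eq:aug} with rate $\alpha$. Its safe set $\tC_N\subset\sX\times\R^n$ is compact, and $\Delta$ is evaluated on it by one prediction of length $T_N$.
\item The filter is well defined and continuous in $(z,\kappa)$ for $z$ near $\tC_N$, and \eqref{eq:closed} is locally Lipschitz. Closed-loop solutions exist from every point of $\tC_N$, and all of them remain in $\tC_N$ for all $t\ge0$.
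\item The projection of $\tC_N$ on the state space is $\{x\mid V(x)\le N\}\subset\sR$. It contains any given compact subset of $\sR$ when $N$ is large enough.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:decay}, the backup policy satisfies
\begin{equation}\label{eq:slack}
 \dot\Delta+\alpha\Delta=\lambda J+L+\alpha(N-J)\ge\min\{\lambda,\alpha\}N
\end{equation}
on $\tC_N$. Together with Lemma~\ref{lem:compact}, this proves item 1.

By \eqref{eq:slack}, $(k,\omega)$ satisfies \eqref{eq:cbf} strictly on an open neighborhood of $\tC_N$. There, the feasible set of \eqref{eq:qp} is convex, has a closed graph, and is lower hemicontinuous in $z$. The minimizer is unique, and comparison with $(k,\omega)$ shows that it is locally bounded. It is therefore continuous by the maximum theorem \cite{berge}. Adding $\rho$ to $w$ increases $\dot\Delta$ by $\gamma\|\nabla_qJ\|^2$, so $s_1>0$ on the same neighborhood. Thus, \eqref{eq:closed} is locally Lipschitz, gives $u\in\sU$, and satisfies \eqref{eq:cbf} because $(1-\theta)s_0+\theta s_1\ge0$. In both cases, local solutions exist by Carath\'eodory's theorem. They obey $\dot\Delta\ge-\alpha\Delta$, so they stay in the compact set $\tC_N$ and extend to all $t\ge0$.

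Item 3 follows from Proposition~\ref{prop:complete} and the continuity of $V$.
\end{proof}

\subsection{Minimal Intervention}
A large projection does not by itself make a filter permissive, since the costate held by the filter could be the wrong one. The second main result shows that the filter maintains the right costate by itself. We use two properties of both filters. First, they return $(\kappa,\rho)$ whenever this pair satisfies \eqref{eq:cbf}. In particular,
\begin{equation}\label{eq:pass}
 M\|\nabla_xJ(z)\|\le\alpha\big(N-J(z)\big)\ \implies\ u=\kappa.
\end{equation}
Second, their output has the form
\begin{equation}\label{eq:w}
 w=-\hat\gamma\nabla_qJ+\theta\omega,\qquad\hat\gamma\ge\gamma,\quad\theta\in[0,1].
\end{equation}
For \eqref{eq:qp}, this holds with $\theta=0$. Indeed, given the optimal $u$, either $w=\rho$ or $w$ is the projection of $\rho$ on a half-space with outer normal $\nabla_qJ$.

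\begin{theorem}\label{thm:inactive}
Let Assumptions~\ref{ass:state}--\ref{ass:backup} hold, let $\sK\subset\sK'\subset\sS$ be compact, and let
\begin{equation}\label{eq:N}
 N>\max_{x\in\sK}\Big(V(x)+\frac M\alpha\|\nabla V(x)\|\Big).
\end{equation}
There are $r,\gamma_0>0$ such that the following holds for all $\gamma\ge\gamma_0$, all $\eta>0$, and all nominal inputs. If $z(0)\in\tC_N$,
\begin{equation}\label{eq:init}
 \|q(0)-\nabla V(x(0))\|\le r,
\end{equation}
and $x(t)\in\sK'$ on $[0,t_f]$, then $u=\kappa$ at almost every $t\le t_f$ with $x(t)\in\sK$.

If $\sS=\sR$, one may take $\sK'=\{x\mid V(x)\le N\}$, and the conclusion then holds on $[0,\infty)$.
\end{theorem}
\begin{proof}
Write $e=q-\nabla V(x)$. By Proposition~\ref{prop:regular} and compactness, there are $r,\mu>0$ such that the tube $\{z\mid x\in\sK',\ \|e\|\le2r\}$ lies in $\tD$ and $\nabla_{qq}^2J\succeq\mu I$ on it. At $e=0$, we have $J=V$, $\nabla_xJ=\nabla V$, and $\nabla_qJ=0$. By \eqref{eq:N}, we can reduce $r$ so that the premise of \eqref{eq:pass} holds at all points of the tube with $x\in\sK$.

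Let $C>0$ bound $\|\omega\|+M\|\nabla^2V\|$ on the tube. There, $e^\top\nabla_qJ\ge\mu\|e\|^2$, and \eqref{eq:w} gives
\[
 \frac{\mathrm d}{\mathrm dt}\frac{\|e\|^2}2=e^\top(w-\nabla^2V\dot x)\le-\gamma\mu\|e\|^2+C\|e\|.
\]
Take $\gamma_0=C/(\mu r)$. The right side is nonpositive when $r\le\|e\|\le2r$, so $\|e\|\le r$ on $[0,t_f]$. The first claim follows from \eqref{eq:pass}. For the second, Theorem~\ref{thm:cbf} shows that $\{x\mid V(x)\le N\}$ is compact and that the state never leaves it.
\end{proof}

\begin{remark}
If the plant starts in $\sB$, then $q(0)=0$ gives $J=0$ and satisfies \eqref{eq:init}. In that case, no trajectory optimization problem has to be solved, either offline or online. For any other $x(0)\in\sS$, the same tracking estimate yields a suitable $q(0)$ if one runs $\dot q=\rho$ while a virtual state moves slowly from $\sB$ to $x(0)$ within $\sS$. Such a path exists by Proposition~\ref{prop:regular}, although finding it may be hard.
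\end{remark}

\subsection{Costate Resets}
Since $q$ is an internal variable, it can also jump. This removes the exceptional set at the price of continuity. We set $J=\infty$ outside $\tD$.

\begin{theorem}\label{thm:reset}
Let Assumptions~\ref{ass:state}--\ref{ass:backup} hold, and let $\sK\subset\sR$ be compact. There are a finite set $\sQ\subset\R^n$, a period $t_s>0$, and a level $N$ with the following property. Suppose that $z(0)\in\tC_N$ and that, at $t=0,t_s,2t_s,\dots$, the costate is replaced by a minimizer of $J(x,\cdot)$ over $\sQ\cup\{q\}$. Then, for all $\gamma,\eta>0$ and all nominal inputs, $z$ stays in $\tC_N$, and $u=\kappa$ at almost every $t$ with $x(t)\in\sK$.
\end{theorem}
\begin{proof}
Pick $r>0$ such that the closed $r$-neighborhood $\sK_1$ of $\sK$ lies in $\sR$, and pick $N_1>\max_{\sK_1}V$. By \eqref{eq:min}, the open sets $\{x\mid J(x,q)<N_1\}$ cover $\sK_1$. Let $\sQ$ index a finite subcover. Let $C>0$ bound $M\|\nabla_xJ\|+\|\nabla_qJ\|\|\omega\|$ on $\tC_{N_1+1}$, and take
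\[
 t_s=\min\{r/M,\,1/C\},\qquad N=N_1+1+C/\alpha.
\]
Resets do not increase $J$, so $z$ stays in $\tC_N$. If $x(t)\in\sK$, the state was in $\sK_1$ at the latest reset, which left $J<N_1$. By \eqref{eq:w}, $\dot J\le C$ as long as $J\le N_1+1$. Hence, $J(z(t))\le N_1+1$, and \eqref{eq:pass} applies.
\end{proof}

Algorithm~\ref{alg} collects the steps of the filter without resets. The sensitivity Jacobian $S(\tau)=\partial\Phi(\tau,z)/\partial z$ solves the variational equation of the prediction with $S(0)=I$, and
\begin{equation}\label{eq:dJ}
 \nabla J^\top=\int_0^Te^{\lambda\tau}\nabla L^\top S\dd\tau+2e^{\lambda T}\big[0\ \ q(T)^\top\big]S(T).
\end{equation}

\begin{algorithm}[ht]
\caption{Costate CBF Safety Filter}\label{alg}
\begin{algorithmic}[1]
\Require Data $f,g,c_i,d_j,\pi,h,\delta$ and gains $\lambda,N,\alpha,\gamma,\eta$
\Function{SafetyFilter}{$x,q,\kappa$}
\State Simulate \eqref{eq:aug} under \eqref{eq:policy} until $h(x(T))>\delta$
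\State Evaluate $J$ and $\nabla J$ from \eqref{eq:J} and \eqref{eq:dJ}
\State Compute $(u,w)$ from \eqref{eq:qp} or \eqref{eq:closed}
\State \textbf{return} $u$, $w$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{remark}
The results assume an exact model and exact integration. No bound on $\gamma_0$ or $1/r$ is claimed. Both can be large, because extremals are sensitive to their initial costate. The list $\sQ$ may be exponentially large in $n$. None of these quantities affects Theorem~\ref{thm:cbf}.
\end{remark}

\section{Linear Systems With Convex Constraints}
Let $\sI$ be the maximal control invariant set, i.e., the set of states that some input with values in $\sU$ keeps in the closure of $\sX$ forever. It is compact \cite{aubin}. For nonlinear systems, $\sR$ can be much smaller than $\sI$. In the following setting, they differ only by a boundary.

\begin{theorem}\label{thm:linear}
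In addition to Assumptions~\ref{ass:state}--\ref{ass:backup}, let $f(x)=Ax$, $g(x)=B$, and $\pi(x)=Fx$, with $A+BF$ Hurwitz. Let $h$ and all $c_i$ be concave, with $h(0)>0$. Then,
\[
 \sS=\sR=\operatorname{int}\sI.
\]
Moreover, there are $C,\beta>0$ such that, for every $\epsilon\in(0,1)$, the level $N=C\epsilon^{-\beta}$ satisfies \eqref{eq:N} with $\sK=(1-\epsilon)\sI$. Thus, with $\gamma$ and $z(0)$ as in Theorem~\ref{thm:inactive}, $u=\kappa$ at almost every $t\ge0$ with $x(t)\in(1-\epsilon)\sI$. The horizon is $T_N=O(\ln(1/\epsilon))$ as $\epsilon\to0$.
\end{theorem}
\begin{proof}
The dynamics are linear and $\ell$ is jointly convex, so $V$ is convex. It has an affine lower support at every point of the open set $\sR$. Proposition~\ref{prop:regular} then gives $\sS=\sR$.

Let $y(0)\in\sI$, and let an admissible input $u_y$ keep $y$ in the closure of $\sX$. For $\nu>0$, put $\vartheta(t)=\min\{1,\epsilon e^{\nu t}\}$ and
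\begin{gather*}
 x=(1-\vartheta)y+e,\qquad u=(1-\vartheta)u_y+Fe,\\
 \dot e=(A+BF)e+\dot\vartheta y,\qquad e(0)=0.
\end{gather*}
This pair solves \eqref{eq:sys} from $(1-\epsilon)y(0)$. Since $0\le\dot\vartheta\le\nu\vartheta$ and $y$ is bounded, $\|e(t)\|\le C_1\nu\vartheta(t)$, where $C_1$ depends only on $A+BF$ and $\sX$. Choose $r_0>0$ such that $\sB$ contains the ball $\|x\|\le r_0$, and set $\nu=r_0/C_1$. Then, $e/\vartheta\in\sB$. Concavity and \eqref{eq:delta} give $c_i(x)\ge\vartheta\delta$ and $d_j(u)\ge\vartheta\delta$. Hence, $(x,u)$ is a process with $\ell\le C_2/\epsilon$ for a constant $C_2$. It lies in $\sB$ at time $\nu^{-1}\ln(1/\epsilon)$ and follows $\pi$ afterward, so
\begin{equation}\label{eq:Vbound}
 V\le(C_2/\lambda)\,\epsilon^{-1-\lambda/\nu}\quad\text{on }(1-\epsilon)\sI.
\end{equation}
The sets $(1-\epsilon)\sI$ cover $\operatorname{int}\sI$, and $\sR\subset\sI$ is open. Therefore, $\sR=\operatorname{int}\sI$.

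Since $\sI$ is convex and contains $\sB$, the ball of radius $r_0\epsilon/2$ around any $x\in(1-\epsilon)\sI$ lies in $(1-\epsilon/2)\sI$. Convexity of $V\ge0$ bounds $\|\nabla V(x)\|r_0\epsilon/2$ by the maximum of $V$ on that ball. With \eqref{eq:Vbound}, this gives \eqref{eq:N} for $\beta=2+\lambda/\nu$ and a suitable $C$. The remaining claims follow from Theorem~\ref{thm:inactive} and \eqref{eq:TN}.
\end{proof}

Linear backup policies cannot achieve this with a fixed number of auxiliary states. Consider
\begin{equation}\label{eq:example}
 \dot x_1=x_1+u,\qquad\dot x_2=2x_2+u,\qquad|u|\le1,
\end{equation}
with $\sX=(-2,2)^2$. Theorem~\ref{thm:linear} applies and uses two auxiliary states for every $\epsilon$. In contrast, take a linear policy with $l$ auxiliary states, such as an LQR with a constant reference or the input generator of an extended command governor. Its backup input signals form a vector space of dimension at most $l+2$.

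\begin{proposition}\label{prop:lower}
Let $E$ be a vector space of input signals for \eqref{eq:example}, and let $\epsilon\in(0,1)$. If every state in $(1-\epsilon)\sI$ is kept in the closure of $\sX$ by an admissible input from $E$, then $\dim E\ge1/(2\sqrt\epsilon)-2$.
\end{proposition}
\begin{proof}
View inputs as functions of $s=e^{-t}\in(0,1]$. A trajectory is bounded if and only if $x(0)=-\int_0^1(1,s)\,u\dd s$, and it then stays in $[-1,1]^2$. Thus, $\sI$ consists of these points with $|u|\le1$.

Let $K$ be the largest integer with $4K^2\epsilon<1$. We may assume $K\ge2$, since the bound is trivial otherwise. For $j=1,\dots,K-1$, let $u_j=\operatorname{sign}(s-j/K)$. By hypothesis, there is $\hat u_j\in E$ with $|\hat u_j|\le1$ whose two moments are $1-\epsilon$ times those of $u_j$. Since $(s-j/K)(u_j-\hat u_j)\ge0$,
\[
 \int_0^1\big|s-\tfrac jK\big|\,|u_j-\hat u_j|\dd s=\epsilon\int_0^1\big|s-\tfrac jK\big|\dd s\le\frac\epsilon2.
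\]
Let $m_i(u)$ be the mean of $u$ on the middle half of $[(i-1)/K,i/K]$. These intervals have length $1/(2K)$ and lie at distance at least $1/(4K)$ from $j/K$. Hence, $\sum_{i=1}^K|m_i(u_j-\hat u_j)|\le4K^2\epsilon<1$. The square matrix with entries $m_{i+1}(\hat u_j)-m_i(\hat u_j)$, $1\le i,j\le K-1$, thus differs from $2I$ by less than $2$ in the induced $1$-norm. It is invertible, so the $\hat u_j$ are linearly independent and $\dim E\ge K-1\ge1/(2\sqrt\epsilon)-2$.
\end{proof}

\section{Point Mass Near an Obstacle}
This example shows that the exceptional set in Theorem~\ref{thm:inactive} is not specific to the costate policy. Given $\sK\subset\sR$, a \emph{continuous filter on $\sK$} is any rule that assigns a process on $[0,\infty)$ starting at $x_0$ to each $x_0\in\sK$ and each measurable signal $\kappa(t)\in\sU$. For fixed $x_0$, uniform convergence of the signals must imply locally uniform convergence of the states. There is no restriction on the memory of the filter, on its computations, or on how it is initialized from $x_0$. The filter is \emph{transparent} if it reproduces the nominal trajectory for as long as that trajectory stays in $\sK$.

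Every compact subset of $\sS$ admits a transparent continuous filter. Indeed, apply Theorem~\ref{thm:inactive} to a compact neighborhood of it in $\sS$, and use the Lipschitz filter \eqref{eq:closed} with $q(0)=\nabla V(x_0)$.

Now consider the planar point mass $\ddot y=u$, with $x=(y,\dot y)\in\R^4$, $\sU=[-1,1]^2$, and
\[
 \sX=\{x\mid\|y\|^2>1,\ \|x\|^2<100^2\}.
\]
Let $\sB$ be a small Lyapunov ellipsoid of a linear feedback that stabilizes the rest state $y=(20,0)$. Assumptions~\ref{ass:state}--\ref{ass:backup} hold.

\begin{proposition}\label{prop:sharp}
For this system, let $\Sigma\subset\R^4$ have zero three-dimensional Hausdorff measure. Then, some compact subset of $\sR\setminus\Sigma$ admits no transparent continuous filter.
\end{proposition}
\begin{proof}
We adapt the familiar left-or-right argument for obstacle avoidance (see, e.g., \cite{sontag}). Consider the constant signals $\kappa_\mu=(0,\mu)$, $\mu\in[-1,1]$, and the state $x^*=(-10,0,5,0)$. From $x^*$, the inputs $\kappa_{\pm1}$ give $y(t)=(5t-10,\pm t^2/2)$, which clears the obstacle. At $t=3$, the mass can brake to rest at $(17.5,\pm9)$ and then move to $\sB$. Both arcs on $[0,3]$ thus lie in the open set $\sR$, and the same holds for initial states near $x^*$.

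The initial states for which either arc meets $\Sigma$ form two smooth images of $\Sigma\times[0,3]$, so they have zero Lebesgue measure in $\R^4$. Pick $x_0$ near $x^*$ outside this set, and let $\sK\subset\sR\setminus\Sigma$ be the union of its two arcs.

If $x_0$ is close enough to $x^*$, every process from $x_0$ has $\dot y_1>1$ on $[0,3]$ and $y_1(3)>0$. It therefore crosses $y_1=0$ exactly once in that interval. For a transparent continuous filter driven by $\kappa_\mu$, the value of $y_2$ at the crossing is continuous in $\mu$ and has opposite signs at $\mu=\pm1$. Some $\mu$ then yields $y=0$, contradicting $x\in\sX$.
\end{proof}

Hence, $\sR\setminus\sS$ has dimension exactly $n-1$ in this example, and no continuous design has an exceptional set of lower dimension.

\section{Conclusion}
This paper showed that a backup policy parametrized by a costate yields smooth CBFs whose certified states exhaust the reach-avoid set. The construction applies to smooth control affine systems with bounded state constraints, a compact convex input set, and a strictly invariant backup set. It uses $n$ auxiliary states, one finite prediction, and one barrier constraint. With suitable gains and initialization, the filter passes the nominal input on compact sets that avoid an exceptional set, whose dimension is optimal in the worst case among continuous filters. This set is absent with resets and in the linear convex setting. Open directions include bounds on the costate gain, better conditioned predictions, numerical evaluation, and bounded disturbances.

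\end{document}
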